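\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Step}{\textnormal{\textsc{Step}}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}

\title{Learning the Optimal Batch Size\\ with Unknown Noise and Unknown Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best batch size of a stochastic gradient method depends on the gradient noise $\sigma$ at the optimum and on the strong convexity constant $\mu$. Alfarra et al.\ (2020) proposed to learn it when $\mu$ is given, and proved convergence to a neighborhood of the optimum. We design a method that is given neither $\sigma$ nor $\mu$, only the smoothness constant $L$, the expected smoothness constant $\cL$ and a tolerance $\delta$. In expectation it reaches gradient norm $\delta$ after $O(\sqrt{L/\mu}\log\frac1\delta)$ iterations and, simultaneously,
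$O\big(\sqrt{\kappa\min\{\kappa,n\}}\log\frac1\delta+n\log(1+\frac{\sigma}{n\delta^2})\big)$
gradient evaluations, where $\kappa=\cL/\mu$ and $n\le\infty$ is the number of data points. These are the rates of tuned accelerated methods, with no logarithmic factor lost to adaptation. The noise needs only a finite second moment. We also show that a batch schedule fixed in advance cannot achieve both rates.
\end{abstract}

\section{Introduction}

Any implementation of stochastic gradient descent (SGD) for
\[
x^*=\arg\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\tfrac1n\textstyle\sum_{i=1}^nf_i(x),
\]
has to decide how many data points to process at once. A batch that is too small wastes iterations, which cannot be run in parallel. A batch that is too large wastes gradient evaluations. The right choice depends on the gradient noise at $x^*$ and on the strong convexity of $f$, and neither is usually known. They are also hard to learn together. Large noise and poor conditioning both show up as slow progress, but the first calls for larger batches and the second for more iterations.

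\paragraph{Contributions.}
\textbf{Adaptation at constant cost.} Algorithm~\ref{alg:main} keeps its batch size while the batch gradient decays geometrically, and doubles it otherwise. Knowing neither the noise nor the strong convexity constant, it has the iteration and gradient complexities of accelerated methods that know both (Theorem~\ref{th:main}).
\textbf{Sampling strategies.} The result holds for a general sampling law. For the partition samplings of Alfarra et al.~\cite{alfarra}, it replaces their convergence to a neighborhood by a guarantee against the optimal batch size (Corollary~\ref{co:tau}).
\textbf{No tail assumption.} The noise needs only a finite variance, which the method never tries to estimate.
\textbf{Learning is necessary.} A predetermined batch schedule loses exponentially in one of the two complexities (Proposition~\ref{pr:schedule}).

\paragraph{Related work.}
Gower et al.~\cite{gower} derived the optimal batch size of SGD, and \cite{alfarra} evaluates such formulas along the iterates. The strongest later guarantee for iterations and samples together is due to Ilandarideva et al.~\cite{sge}, following Woodworth and Srebro~\cite{ws}. In the notation introduced below, they reach function gap $\delta^2/\mu$ in $O(\sqrt{L/\mu}\log\frac1\delta)$ iterations with $O(\kappa\log\frac1\delta+\sigma/\delta^2)$ samples. Their assumptions are weaker than ours, but their parameters depend on $\mu$, $\sigma$ and the initial distance. For finite sums, Katyusha~\cite{katyusha} uses $O((n+\sqrt{n\kappa})\log\frac1\delta)$ gradients when $\mu$ is given. A broad class of oblivious methods cannot do this without $\mu$~\cite{arjevani}.

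Existing adaptive methods remove part of this knowledge. Aybat et al.~\cite{aybat} adapt to the noise but need $\mu$. The rates of Vaswani et al.~\cite{vaswani} carry extra logarithms, and need $\mu$ to be accelerated. Lei and Jordan~\cite{scsg} need only smoothness, but their bound is not a linear rate. The norm test of Byrd et al.~\cite{byrd} is analyzed with exact population quantities. Jastrz\k{e}bski~\cite{sp} analyzes an implementable rule that is free of $\mu$, is not accelerated, and uses a variance bound to set batch sizes. Ji and Lan~\cite{jilan} adapt to smoothness and noise in the convex case, where rates are sublinear. With exact gradients, Lan, Ouyang and Zhang~\cite{loz} obtain the optimal rate without $\mu$. We know of no earlier method that attains both complexities without $\mu$ and $\sigma$.

Our inner solver is assembled from known ideas. These are control variates~\cite{svrg} with a sampled anchor gradient~\cite{frostig,scsg}, Katyusha momentum~\cite{katyusha} in loopless form~\cite{loopless}, recursive gradient estimates~\cite{sarah}, and accumulated regularization with a guessed and checked $\mu$~\cite{az18,loz}. The main new ingredient is the analysis of the doubling rule, in particular Lemma~\ref{le:steps}.

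\paragraph{SGD overview.}
We use the stochastic reformulation of~\cite{gower}. A random vector $v\sim\mathcal D$ with $\E v_i=1$ defines $f_v=\frac1n\sum_iv_if_i$, so that $\E\nabla f_v=\nabla f$. Throughout, $f$ is $L$-smooth and $\mu$-strongly convex, and $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

\begin{assumption}\label{as:es}
For all $x,y$, \ $M(x,y)^2:=\E\norm{\nabla f_v(x)-\nabla f_v(y)}^2\le2\cL D(x,y)$.
\end{assumption}
\begin{assumption}\label{as:noise}
The gradient noise $\sigma:=\E\norm{\nabla f_v(x^*)}^2$ is finite.
\end{assumption}

Expected smoothness is often stated only for $y=x^*$. The form above holds when the $f_i$ are convex and smooth, and it is the form proved in Appendix~A of~\cite{alfarra} for the constants used there. By Jensen's inequality it makes $f$ an $\cL$-smooth function, so we take $L\le\cL$. We put $\kappa=\cL/\mu$.

One evaluation of $\nabla f_v$ counts as one gradient, and one evaluation of $\nabla f$ as $n$ gradients. For a \emph{batch $S$ of size $b$}, $\nabla f_S$ is the average of $b$ independent copies of $\nabla f_v$ if $b<n$, and is $\nabla f$ itself if $b\ge n$. An \emph{iteration} evaluates a bounded number of batches at a bounded number of points in parallel. The proofs use $n$ only as the price of an exact gradient. They therefore cover any expectation $f=\E f_v$ on a Hilbert space, with $n=\infty$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants in all formal statements and proofs.

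\section{The Cost of the Optimal Batch Size}

\paragraph{Fixed batch sizes.}
In the samplings of~\cite{alfarra}, the data are split into parts, one part is chosen at random, and $\tau$ of its points are drawn. They are drawn either without replacement ($\tau$-partition nice) or by independent coins of equal bias, $\tau$ on average ($\tau$-partition independent). Here $1\le\tau\le m$, where $m$ is the size of the smallest part. Let $\cL(\tau)$ and $\sigma(\tau)$ be the constants computed in~\cite{alfarra}. Tuned SGD reaches $\E\norm{x-x^*}^2\le\epsilon$ with
\[
T(\tau)=\tfrac2\mu\max\big\{\tau\cL(\tau),\tfrac2{\epsilon\mu}\tau\sigma(\tau)\big\}\,\ell_0,\qquad \ell_0=\log\tfrac{2\norm{x^0-x^*}^2}{\epsilon},
\]
individual gradients, and the optimal batch size $\tau^*$ minimizes $T$. The main theorem of~\cite{alfarra} states that their adaptive method, whose step sizes lie in $[\gamma_{\min},\gamma_{\max}]$, satisfies
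\[
\E\norm{x^k-x^*}^2\le(1-\gamma_{\min}\mu)^k\norm{x^0-x^*}^2+\tfrac{2\gamma_{\max}^2\sigma}{\gamma_{\min}\mu}.
\]
This does not compare the cost of the method with $T(\tau^*)$. For such a comparison, two batch sizes suffice.

\begin{lemma}\label{le:ends}
For both partition samplings and $\epsilon\le\norm{x^0-x^*}^2$, \ $T(\tau^*)\ge\frac12\min\{T(1),T(m)\}$.
\end{lemma}

\paragraph{Fixed schedules.}
The harder task is to economize on gradients and iterations at once. Take $n=\infty$, $L=\cL=1$ and $x^0=0$. Call a method \emph{scheduled} if in iteration $k$ it draws $b_k$ new samples, where $b_k$ depends only on $k$ and $\delta$. It evaluates sample gradients at points in the span of the gradients from earlier iterations, and then proposes one point in the span of all gradients so far. Call $x$ \emph{accurate} if $\norm{\nabla f(x)}\le\delta$.

\begin{proposition}\label{pr:schedule}
Suppose that for all small $\delta$, a scheduled method proposes an accurate point within $A\log\frac1\delta$ expected iterations on every problem with $\mu=\sigma=1$ and $\norm{\nabla f(0)}\le1$. Then there is a problem with $\sigma=0$, $\norm{\nabla f(0)}=1$ and $\mu$ depending only on $A$, on which it needs $\Omega\big((A\delta\log\frac1\delta)^{-2}\big)$ samples to propose an accurate point, for all small $\delta$.
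\end{proposition}

The method below needs $O(\log\frac1\delta)$ iterations on the first class, and $O(\mu^{-1}\log\frac1\delta)$ samples on the second problem.

\section{Proposed Algorithm}

Algorithm~\ref{alg:main} runs in phases $t=0,1,\dots$ with batch sizes $\tau_t=2^t\lceil\cL/L\rceil$. Given an estimate $g$ of $\nabla f(x)$, a \emph{step} looks for a point $y$ with $\nabla f(y)\approx\nabla f(x)-g$. A phase lasts while the estimates stay below an envelope $r$ that shrinks by a factor $16$ per step. It opens with a comparison against $x^0$, which discards any damage done by small batches. We write $x^t$ for the value of $x$ when phase $t$ begins.

\begin{algorithm}[ht]
\caption{Accelerated SGD with a learned batch size}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0$, smoothness constants $L\le\cL$, tolerance $\delta$. Set $x\leftarrow x^0$.
\FOR{$t=0,1,2,\dots$}
\STATE Draw independent batches $S,S'$ of size $\tau_t$.
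\STATE If $\max\{\norm{\nabla f_S(x^0)},\norm{\nabla f_{S'}(x^0)}\}<\norm{\nabla f_S(x)}$, reset $x\leftarrow x^0$.
\STATE Set $g\leftarrow\nabla f_S(x)$ and $r\leftarrow\norm g$. If $\tau_t\ge n$ and $r\le\delta$, \textbf{return} $x$.
\REPEAT
\STATE $x\leftarrow\Step(x,g,t)$, \quad $r\leftarrow r/16$, \quad $g\leftarrow\nabla f_S(x)$ for a new batch $S$ of size $\tau_t$.
\UNTIL{$\norm g>r$ or $r\le\delta/4$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A step (Algorithm~\ref{alg:step}) samples only differences of gradients, so its cost and accuracy do not depend on $\sigma$. It tries the guesses $2^{-j}L$ for $\mu$ and checks each result. The innermost routine approximately minimizes the model
\begin{equation}\label{eq:model}
\psi(y)=D(y,a)+\langle u,y-a\rangle+\tfrac\lambda2\norm{y-a}^2 .
\end{equation}
Its gradient at $a$ is the known vector $u$. Its gradient elsewhere can be computed from two exact gradients of $f$.

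\begin{algorithm}[ht]
\caption{Subroutines (each line that mentions $S$ draws a new batch)}\label{alg:step}
\begin{algorithmic}
\STATE $\Step(x,g,t)$: \textbf{for} $j=0,\dots,t$:
\STATE \quad $y_j\leftarrow\Solve(x,g,j)$
\STATE \quad $\hat R_j\leftarrow g+\nabla f_S(y_j)-\nabla f_S(x)$, with $S$ of size $\lceil\sqrt{\tau_j\tau_t}\,\rceil$
\STATE \quad if $\norm{\hat R_j}\le\norm g/64$ or $j=t$, \textbf{return} $y_j$
\medskip
\STATE $\Solve(a_0,u_0,j)$: \textbf{for} $i=0,\dots,j-1$, with $\lambda_i=2^{i-j}L$:
\STATE \quad $a_{i+1}\leftarrow\Reduce(a_i,u_i,\lambda_i)$
\STATE \quad $u_{i+1}\leftarrow u_i+\lambda_i(a_{i+1}-a_i)+\nabla f_S(a_{i+1})-\nabla f_S(a_i)$, with $S$ of size $\lceil80\cL/\lambda_i\rceil$
\STATE \textbf{return} $a_j$
\medskip
\STATE $\Reduce(a,u,\lambda)$: set $x=z=w=a$ and $\alpha=\frac12\sqrt{\lambda/L}$.
\STATE Set $\beta=\alpha/64$ if $\cL/\lambda\le n$, and $\beta=\frac12\min\{1,\sqrt{\cL/(nL)}\}$ otherwise. \textbf{Repeat} $\lceil15/\alpha\rceil$ times:
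\STATE \quad $y\leftarrow\big(\alpha(1-\alpha)z+\beta w+(1-\alpha-\beta)x\big)/(1-\alpha^2)$
\STATE \quad $\hat g\leftarrow\nabla\psi(w)+\lambda(y-w)+\nabla f_S(y)-\nabla f_S(w)$, with $S$ of size $\lceil\cL/(\beta L)\rceil$
\STATE \quad if $\cL/\lambda>n$, then with probability $\beta$ set $w\leftarrow x$ and compute $\nabla\psi(w)$
\STATE \quad $x\leftarrow y-\hat g/(4L)$, \quad $z\leftarrow(1-\alpha)z+\alpha y-\alpha\hat g/\lambda$
\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:step}
Let $c(b)=\min\{b,\sqrt{nb}\}$. For any $x,g,t$, the call $y=\Step(x,g,t)$ takes in expectation $O(\min\{2^{t/2},\sqrt{L/\mu}\})$ iterations and $O(c(\tau_t))$ gradients. If $\tau_t\ge\kappa$, then for a random variable $\omega\ge0$,
\[
\norm{\nabla f(y)-\nabla f(x)+g}\le\big(\tfrac1{64}+\omega\big)\norm g,\qquad\E\omega^2\le64\sqrt{\kappa/\tau_t}.
\]
\end{lemma}

To state the main result, put $G_0=\norm{\nabla f(x^0)}$, $\bar G=G_0+\sqrt{\sigma/\kappa}$, $\ell=\log(2+\bar G/\delta)$, and
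\[
K^*=\sqrt{L/\mu}\;\ell,\qquad W^*=\sqrt{\kappa\min\{\kappa,n\}}\;\ell+V,\qquad V=n\log\Big(1+\frac{\sigma}{n\delta^2}\Big),
\]
with $V=\sigma/\delta^2$ when $n=\infty$.

\begin{theorem}\label{th:main}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and let Assumptions~\ref{as:es} and~\ref{as:noise} hold. Then Algorithm~\ref{alg:main} has the following properties.
\begin{itemize}
\item[(i)] It produces a point $x^t$ with $\norm{\nabla f(x^t)}\le\delta$ after $O(K^*)$ iterations and $O(W^*)$ gradients in expectation.
\item[(ii)] There is a deterministic $t_\delta$ such that phases $0,\dots,t_\delta$ obey the same expected cost bounds and, with probability at least $0.99$, every $x^t$ with $t>t_\delta$ satisfies $\norm{\nabla f(x^t)}\le\delta$.
\item[(iii)] If $n<\infty$, it stops almost surely, and its output always satisfies $\norm{\nabla f(x)}\le\delta$. In expectation it stops after $O(K^*+\sqrt{L/\mu}\log(2+n/\kappa))$ iterations and $O(W^*+n)$ gradients.
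\end{itemize}
\end{theorem}

Since $\sigma/\delta^2\le\kappa e^{2\ell}$ and $\log(1+s)\le\min\{s,\sqrt s\}$, we have
\begin{equation}\label{eq:both}
W^*\lesssim\min\big\{\kappa\ell+\sigma/\delta^2,\ (n+\sqrt{n\kappa})\,\ell\big\}.
\end{equation}
Thus one untuned method has the rates of both~\cite{sge} and~\cite{katyusha}. The guarantee is on the gradient norm, and implies $f(x)-f(x^*)\le\delta^2/(2\mu)$. Accordingly our logarithm contains $\bar G$, where theirs contains the initial gap. The orders $\sqrt{L/\mu}\log\frac1\delta$ and, for $n\le\kappa$, $\sqrt{n\kappa}\log\frac1\delta$ are those of the classical lower bounds~\cite{nesterov,lanzhou}, and $\sigma/\delta^2$ is the cost of estimating a mean.

\paragraph{Comparison with $\tau^*$.}
If $\mu$ is available, as in~\cite{alfarra}, the choice $\delta=\mu\sqrt\epsilon$ makes every accurate point satisfy $\norm{x-x^*}^2\le\epsilon$.

\begin{corollary}\label{co:tau}
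Let the $f_i$ be convex and smooth, $\epsilon\le\norm{x^0-x^*}^2$ and $\delta=\mu\sqrt\epsilon$. Consider either partition sampling. With one part, Algorithm~\ref{alg:main} with the $\tau=1$ sampling as $\mathcal D$ reaches $\norm{x-x^*}^2\le\epsilon$ after $O(T(\tau^*)\,\ell/\ell_0)$ individual gradients in expectation. With several parts, this holds for one of the two runs that use the $\tau=1$ and $\tau=m$ samplings.
\end{corollary}

Here $\ell/\ell_0\to\frac12$ as $\epsilon\to0$, and two runs can be interleaved at twice the cost. By~\eqref{eq:both} our cost can be far below $T(\tau^*)$: the noise term loses its logarithm, and the full-batch cost is accelerated. The extra $O(n)$ gradients in part~(iii) are of the order of the initial data pass in~\cite{alfarra}.

\paragraph{A mean-square guarantee.}
If a budget $N$ is fixed in advance, steps can be chained without the doubling rule.

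\begin{corollary}\label{co:ms}
Given $N$ and an integer $k\ge1$, let $t$ be the first index with $\tau_t\ge N/k$. Starting from $x^0$, apply $x\leftarrow\Step(x,\nabla f_S(x),t')$ with new batches of size $\tau_{t'}$, first $k$ times with $t'=t$ and then once for each $t'=t+1,\dots,t+\lceil\log_2k\rceil$. There is an absolute constant $C_*$ such that if $N\ge C_*k\kappa$, then
$\E\norm{\nabla f(x)}^2\lesssim16^{-k}G_0^2+\sigma/N$.
The expected cost is then $O(k\sqrt{L/\mu})$ iterations and $O(N)$ gradients.
\end{corollary}

\paragraph{Why doubling works.}
The costs of the phases with $\tau_t\lesssim\kappa$ form a geometric series. Each later phase is likely to descend to the level $\delta+\sqrt{\sigma/\tau_t}$, and this controls the number of gradients. The iteration count is more delicate. The variance may come from rare samples, so a phase may see no noise and descend for a long time toward a false optimum. This could conceivably recur in every phase, giving $\ell^2$ steps in place of $\ell$. We show that if large batches look noiseless at some point, then smaller batches do too, with summable failure probabilities. Such a point can stand in for $x^*$, and each scale is then crossed only $O(1)$ times in expectation.

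\paragraph{Limitations.}
The method needs $L$ and $\cL$. Unlike plain SGD, it uses momentum and evaluates a sample at two points. We have not optimized the constants, which are large, and we report no experiments. For $n\gg\kappa$ and very small $\delta$, we do not recover the factor $\log(n/\kappa)$ that a tuned method can save~\cite{hannah}.

\appendix

\section{Proofs of Lemma~\ref{le:ends} and Proposition~\ref{pr:schedule}}

\begin{proof}[Proof of Lemma~\ref{le:ends}]
By the formulas of~\cite{alfarra}, $\tau\sigma(\tau)$ is affine in $\tau$, and $\tau\cL(\tau)$ is a maximum of affine functions. All these functions are nonnegative on $[1,m]$. The value of such a function at $\tau$ is at least half its value at the endpoint nearer to $\tau$. The same is then true of $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:schedule}]
Let $K=\lceil2A\log\frac1\delta\rceil$ and $N=b_1+\dots+b_K$. Take $f_v(x)=\frac12(x-v)^2$ with $v\sim\mathcal N(\theta,1)$ and $\theta$ uniform on $[-1,1]$. By Markov's inequality, with probability at least $\frac12$ one of the first $K$ proposals is within $\delta$ of $\theta$. The mean of the $N$ samples is sufficient for $\theta$. Hence, if $\phi$ is the $\mathcal N(0,1/N)$ density, any one proposal succeeds with probability at most
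$\delta\int\sup_{|\theta|\le1}\phi(s-\theta)\,ds\le\delta(1+\sqrt N)$.
Therefore $1+\sqrt N\ge1/(2K\delta)$.

Now let $f_v=f$ be the $1$-smooth, $\mu$-strongly convex quadratic on the space of square-summable sequences from \cite[Theorem~2.1.13]{nesterov}. If $x$ is supported on the first $k$ coordinates, then $\nabla f(x)$ is supported on the first $k+1$, and $\norm{x-x^*}\ge q^k\norm{x^*}$ with $q=\frac{1-\sqrt\mu}{1+\sqrt\mu}$. Scale the linear term so that $\norm{\nabla f(0)}=1$, which gives $\norm{x^*}\ge1$. Choose $\mu$ with $q^{2A}\ge e^{-1/2}$. Each of the first $K$ proposals then has $\norm{\nabla f(x)}\ge\mu q^K\ge\mu q\sqrt\delta>\delta$ for small $\delta$. So the method draws at least $N$ samples.
\end{proof}

\section{Proof of Lemma~\ref{le:step}}

Write $|X|_2=(\E\norm X^2)^{1/2}$. The function $M$ is symmetric and obeys the triangle inequality. Strong convexity gives $D(x,y)\le\norm{\nabla f(x)-\nabla f(y)}^2/(2\mu)$. Hence a new batch of size $b$ satisfies
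\begin{equation}\label{eq:diff}
\big|\nabla f_S(x)-\nabla f_S(y)-\nabla f(x)+\nabla f(y)\big|_2^2\le\frac{M(x,y)^2}{b}\le\frac{2\cL D(x,y)}{b}\le\frac\kappa b\norm{\nabla f(x)-\nabla f(y)}^2 .
\end{equation}
It costs $\min\{b,n\}\le c(b)$ gradients per point. Note that $\sqrt2\,c(b)\le c(2b)\le2c(b)$.

\begin{lemma}\label{le:reduce}
Let $0<\lambda\le L$, let $\psi$ be the model~\eqref{eq:model}, and put $\Gamma=\psi(a)-\min\psi$. Then $\Reduce(a,u,\lambda)$ returns $x$ with $\E\psi(x)-\min\psi\le\Gamma/32$. It takes $O(\sqrt{L/\lambda})$ iterations and $O(c(\cL/\lambda))$ gradients in expectation.
\end{lemma}

\begin{proof}
Let $p$ minimize $\psi$, and put $A=\psi(x)-\psi(p)$, $B=\psi(w)-\psi(p)$ and $Z=\frac\lambda2\norm{z-p}^2$. Consider one pass of the loop, conditionally on its initial state. Let $\gamma=1/(4L)=\alpha^2/\lambda$ and $\bar z=(1-\alpha)z+\alpha y$. Since $\psi$ is $2L$-smooth and $\E\hat g=\nabla\psi(y)$,
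\begin{align*}
\E\psi(x^+)&\le\psi(y)-\gamma\norm{\nabla\psi(y)}^2+\tfrac\gamma2\E\norm{\hat g}^2,\\
\E Z^+&\le(1-\alpha)Z+\tfrac{\alpha\lambda}2\norm{y-p}^2+\alpha\langle\nabla\psi(y),p-\bar z\rangle+\tfrac\gamma2\E\norm{\hat g}^2 .
\end{align*}
By~\eqref{eq:diff}, $\gamma(\E\norm{\hat g}^2-\norm{\nabla\psi(y)}^2)\le\beta D(w,y)$. The definition of $y$ gives
\[
\alpha(p-\bar z)=\alpha(p-y)+\beta(w-y)+(1-\alpha-\beta)(x-y),
\]
with nonnegative coefficients because $\alpha,\beta\le\frac12$. The inner products of $\nabla\psi(y)$ with $p-y$, $w-y$ and $x-y$ are at most, respectively,
\[
\psi(p)-\psi(y)-\tfrac\lambda2\norm{y-p}^2,\qquad\psi(w)-\psi(y)-D(w,y),\qquad\psi(x)-\psi(y).
\]
Adding these inequalities yields
\[
\E[A^++Z^+]\le(1-\alpha-\beta)A+\beta B+(1-\alpha)Z .
\]
Initially $A=B=\Gamma$ and $Z\le\Gamma$.

If $\cL/\lambda\le n$, then $B=\Gamma$ throughout. The final $\E A$ is at most $2e^{-15}\Gamma+\beta\Gamma/\alpha\le\Gamma/32$, and the number of gradients is $O(\cL/(L\alpha^2))=O(\cL/\lambda)$.

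If $\cL/\lambda>n$, then $\beta\ge\alpha$ and $\E B^+=(1-\beta)B+\beta A$. Put $\rho=1+\alpha/(2\beta)\le\frac32$ and $\Phi=A+Z+\rho B$. Then
\[
\E\Phi^+\le(1-\tfrac\alpha2)A+(1-\alpha)Z+(\rho-\tfrac\alpha2)B\le(1-\tfrac\alpha3)\Phi ,
\]
so the final $\E A$ is at most $\frac72e^{-5}\Gamma\le\Gamma/32$. One pass costs $O(\min\{n,\cL/(\beta L)\}+\beta n)=O(\sqrt{n\cL/L})$ gradients in expectation. The total is $O(\sqrt{n\cL/\lambda})$.
\end{proof}

\begin{lemma}\label{le:solve}
Let $y=\Solve(x,g,j)$ and $R=\nabla f(y)-\nabla f(x)+g$. Then
\[
\E\norm R^2\le16(\kappa/\tau_j)\norm g^2,\qquad\E M(y,x)^2\le5\min\{\tau_j,\kappa\}\norm g^2 .
\]
The call takes $O(2^{j/2})$ iterations and $O(c(\tau_j))$ gradients in expectation.
\end{lemma}

\begin{proof}
We have $\tau_j/2\le\cL/\lambda_0\le\tau_j$, so the costs are geometric sums of those in Lemma~\ref{le:reduce}. For $0\le i\le j$, let $\psi_i$ be the model with parameters $(a_i,u_i,\lambda_i)$, where $\lambda_j=L$. Let $p_i$ be its minimizer and $\Gamma_i=\psi_i(a_i)-\psi_i(p_i)$. For $i<j$ put $A_i=\psi_i(a_{i+1})-\psi_i(p_i)$, so that $\E A_i\le\E\Gamma_i/32$. Since $\psi_i(\cdot)-\psi_i(p_i)=D(\cdot,p_i)+\frac{\lambda_i}2\norm{\cdot-p_i}^2$, the triangle inequality through $p_i$ gives
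\begin{equation}\label{eq:move}
\E M(a_{i+1},a_i)^2\le4\cL\,\E[A_i+\Gamma_i]\le5\cL\,\E\Gamma_i,\qquad\lambda_i\E\norm{a_{i+1}-a_i}^2\le5\,\E\Gamma_i .
\end{equation}
Let $\xi_i=u_{i+1}-\nabla\psi_i(a_{i+1})$. By~\eqref{eq:diff} and~\eqref{eq:move}, $\E\norm{\xi_i}^2\le\lambda_i\E\Gamma_i/16$. Expanding $\psi_i$ around $a_{i+1}$ and using $\lambda_{i+1}=2\lambda_i$, we get
\[
\psi_{i+1}(\cdot)=\psi_i(\cdot)-\psi_i(a_{i+1})+\langle\xi_i,\cdot-a_{i+1}\rangle+\tfrac{\lambda_i}2\norm{\cdot-a_{i+1}}^2 .
\]
Thus $\Gamma_{i+1}\le A_i+\norm{\xi_i}^2/(2\lambda_i)$, and so $\E\Gamma_i\le16^{-i}\Gamma_0$. The updates of $u_i$ telescope to
\[
R=u_j-\textstyle\sum_{i<j}\big(\lambda_i(a_{i+1}-a_i)+\xi_i\big).
\]
Smoothness of $\psi_j$ gives $\norm{u_j}^2\le4\lambda_j\Gamma_j$. By Minkowski's inequality,
\[
|R|_2\le(\sqrt5+\tfrac14)\textstyle\sum_{i\ge0}8^{-i/2}\sqrt{\lambda_0\Gamma_0}\le4\sqrt{\lambda_0\Gamma_0},\qquad|M(y,x)|_2\le\tfrac43\sqrt{5\cL\Gamma_0}.
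\]
It remains to insert $\Gamma_0\le\norm g^2/(2(\lambda_0+\mu))$, which follows from strong convexity of $\psi_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:step}]
If $g=0$, trial $j=0$ returns $x$. Otherwise, imagine that all $t+1$ independent trials are run, and let $R_j=\nabla f(y_j)-\nabla f(x)+g$. By~\eqref{eq:diff} and Lemma~\ref{le:solve},
\[
\E\norm{\hat R_j-R_j}^2\le5\min\{\tau_j,\kappa\}(\tau_j\tau_t)^{-1/2}\norm g^2 .
\]
These bounds sum over $j$ to at most $35\sqrt{\kappa/\tau_t}\,\norm g^2$. Define $\omega$ by $\omega\norm g=\max\{\norm{R_t},\max_j\norm{\hat R_j-R_j}\}$. Whichever trial is returned has $\norm{R_j}\le(\frac1{64}+\omega)\norm g$. Moreover $\E\omega^2\le16\kappa/\tau_t+35\sqrt{\kappa/\tau_t}$, which proves the accuracy claim.

Next, $\E\norm{\hat R_j}^2\le21(\kappa/\tau_j)\norm g^2$ and $\kappa/\tau_j\le2^{-j}L/\mu$. By Chebyshev's inequality, trial $j+1$ is needed with probability $O(2^{-j}L/\mu)$. The expected number of iterations is therefore of order
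$\sum_{j\le t}2^{j/2}\min\{1,2^{-j}L/\mu\}\lesssim\min\{2^{t/2},\sqrt{L/\mu}\}$.
The expected number of gradients is of order at most $\sum_{j\le t}c(\sqrt{\tau_j\tau_t})\lesssim c(\tau_t)$.
\end{proof}

\section{Proof of bounds on a single phase}

From now on we ignore the return statement of Algorithm~\ref{alg:main}, which only truncates the run. Put
\[
\eta_t=\sqrt{\kappa/\tau_t},\qquad\nu_t=\sqrt{\sigma/\tau_t}\;\one_{\tau_t<n},\qquad e_t=\norm{\nabla f(x^t)} .
\]
Taking $y=x^*$ in~\eqref{eq:diff}, a new batch of size $\tau_t$ satisfies
\begin{equation}\label{eq:batch}
|\nabla f_S(x)-\nabla f(x)|_2\le\eta_t\norm{\nabla f(x)}+\nu_t .
\end{equation}
Let $C_*$ be a large absolute constant, and let $t_*$ be the first phase with $\tau_t\ge C_*\kappa$. Then $\eta_t\le C_*^{-1/2}$ for $t\ge t_*$. The hidden constants in this section do not depend on $C_*$.

We write $\Prob_t$ and $\E_t$ for conditioning on everything before phase $t$. Its steps are numbered $s=0,\dots,N_t-1$. Step $s$ goes from $y_s$ to $y_{s+1}$, uses the estimate $g_s$, and has error variable $\omega_s$ from Lemma~\ref{le:step}. Its envelope is $r_s=16^{-s}r_0$, and every step taken has $\norm{g_s}\le r_s$. By construction, with $S,S'$ the opening batches,
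\begin{equation}\label{eq:r0}
r_0\le\norm{\nabla f_S(x^t)},\qquad r_0\le\norm{\nabla f_S(x^0)}+\norm{\nabla f_{S'}(x^0)},\qquad N_t\lesssim1+\log(1+r_0/\delta).
\end{equation}

\begin{lemma}\label{le:drift}
Let $t\ge t_*$, and condition on the history up to the moment at which the phase produces $y_k$ (for $k=0$, up to the choice of $y_0$). Then $\norm{\nabla f(x^{t+1})-\nabla f(y_k)}$ has mean at most $2r_k$, and exceeds $2r_k$ with probability $O(\eta_t)$.
\end{lemma}

\begin{proof}
Step $s$ changes the gradient by at most $(\frac{65}{64}+\omega_s)r_s$. The total change is at most $(1.1+\Omega)r_k$, where $\Omega=\sum_{k\le s<N_t}16^{k-s}\omega_s$. Lemma~\ref{le:step} gives $|\Omega|_2\le9\sqrt{\eta_t}$.
\end{proof}

\begin{lemma}\label{le:acc}
For $t\ge t_*$ and $h\ge\delta$, \ $\Prob_t(e_{t+1}>h)\lesssim\eta_t+\nu_t^2/h^2$.
\end{lemma}

\begin{proof}
Let $\bar r_s=16^{-s}\max\{r_0,h\}$, and let $k\ge1$ be the first index with $\bar r_k\le h/4$. If $k>1$, then $\bar r_s=r_s>\delta/4$ for all $s<k$. Run the first $k$ steps without applying the exit test, and set
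\[
X_s=\norm{\nabla f(y_s)}/\bar r_s,\qquad a_s=\norm{g_s-\nabla f(y_s)}/\bar r_s,\qquad b_s=\omega_s\norm{g_s}/\bar r_s .
\]
Lemma~\ref{le:step} gives $X_{s+1}\le16(a_s+b_s)+\norm{g_s}/(4\bar r_s)$. Hence
\begin{equation}\label{eq:X}
X_1\le\tfrac14+16(a_0+b_0),\qquad X_{s+1}\le\tfrac14X_s+17(a_s+b_s).
\end{equation}
Suppose $\Sigma:=\sum_{s<k}(a_s+b_s)\le\frac1{64}$. By induction $X_s\le\frac{33}{64}$ for $1\le s\le k$, and so $\norm{g_s}\le r_s$ for $s<k$. The actual phase therefore reaches $y_k$, and $\norm{\nabla f(y_k)}\le h/4$. By Lemma~\ref{le:drift}, we then have $e_{t+1}\le h$ outside an event of probability $O(\eta_t)$.

It remains to bound $\Prob_t(\Sigma>\frac1{64})$. By~\eqref{eq:batch}, except with probability $O(\eta_t^2+\nu_t^2/h^2)$, the opening batch satisfies
\[
\norm{\nabla f_S(y)-\nabla f(y)}\le(\norm{\nabla f(y)}+h)/300\qquad\text{for both }y\in\{x^0,x^t\}.
\]
Then $a_0\le(2+a_0)/300$, so $a_0\le\frac1{128}$. Condition on such opening batches, which fixes $k$ and all $\bar r_s$. We have $|b_0|_2\le8\sqrt{\eta_t}$ and $|X_1|_2\le1$. For $1\le s<k$, \eqref{eq:batch} and Lemma~\ref{le:step} give
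\[
|a_s|_2\le\eta_t|X_s|_2+\nu_t/\bar r_s,\qquad|b_s|_2\le8\sqrt{\eta_t}\,(|X_s|_2+|a_s|_2).
\]
For large $C_*$, these bounds and~\eqref{eq:X} imply
\[
|a_s+b_s|_2\le10\sqrt{\eta_t}\,|X_s|_2+2\nu_t/\bar r_s,\qquad|X_{s+1}|_2\le\tfrac12|X_s|_2+34\nu_t/\bar r_s .
\]
Since $\sum_{s<k}1/\bar r_s\le5/h$, we get $\sum_{1\le s<k}|X_s|_2\lesssim1+\nu_t/h$. Therefore $|\Sigma-a_0|_2\lesssim\sqrt{\eta_t}+\nu_t/h$, and Chebyshev's inequality at level $\frac1{128}$ finishes the proof.
\end{proof}

\begin{lemma}\label{le:pot}
Let $h_t=\delta+\nu_t$, $J_t=\log_+(\nu_t/\delta)$ and $Y_t=\log_+(\min\{e_t,G_0\}/h_t)$, where $\log_+=\max\{\log,0\}$. Then $Y_t\le\ell$, and for $t\ge t_*$,
\[
\E_tN_t\lesssim1+Y_t+J_t,\qquad\E_tY_{t+1}\le\tfrac18Y_t+O(1+J_t+\eta_t^4\ell).
\]
\end{lemma}

\begin{proof}
The bound $Y_t\le\ell$ is immediate. Let $m_t=h_t\exp(Y_t)=\max\{h_t,\min\{e_t,G_0\}\}$. By~\eqref{eq:batch} and~\eqref{eq:r0}, $\E_tr_0\le6m_t$. The bound on $N_t$ follows from~\eqref{eq:r0} and Jensen's inequality. Since $\log(h_t/h_{t+1})\le1+J_t$,
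\[
\E_tY_{t+1}\le1+J_t+\int_{h_t<h<G_0}\Prob_t(e_{t+1}>h)\,\frac{dh}h .
\]
By Lemma~\ref{le:acc}, the range $h\le m_t$ contributes $O(\eta_tY_t+1)$. This is at most $Y_t/8+O(1)$ for large $C_*$.

Now let $m_t<h<G_0$, which forces $e_t\le m_t$. A reset requires either $\norm{\nabla f_S(x^t)}>G_0/2$, or that both independent estimates of $\nabla f(x^0)$ have norm at most $G_0/2$. By~\eqref{eq:batch}, its probability is of order at most
\[
m_t/G_0+(\eta_t^2+\nu_t^2/G_0^2)^2\lesssim m_t/h+\eta_t^4 .
\]
Without a reset $y_0=x^t$, so Lemma~\ref{le:drift} gives $\E_t[e_{t+1}\one_{\text{no reset}}]\le e_t+2\E_tr_0\le13m_t$. Hence $\Prob_t(e_{t+1}>h)\lesssim m_t/h+\eta_t^4$, and this range contributes $O(1+\eta_t^4\ell)$.
\end{proof}

\section{Proof of the bound on the number of steps}

Let $t_\delta$ be the first phase $t\ge t_*$ with $\nu_t^2\le\delta^2/C_*$. For $t_*\le t<t_\delta$ we have $C_*\kappa\le\tau_t<\min\{n,C_*\sigma/\delta^2\}$. So these phases use sampled batches, and
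\begin{equation}\label{eq:td}
t_\delta-t_*\lesssim\ell,\qquad c(\tau_{t_\delta})\lesssim c(\kappa)+\min\{n,\sigma/\delta^2\}\lesssim c(\kappa)+V .
\end{equation}
The next fact is a simple relative of Montgomery-Smith's comparison inequality~\cite{ms}.

\begin{lemma}\label{le:tail}
If $Z_1,\dots,Z_k$ are i.i.d.\ random vectors with $\Prob(\norm{\sum_iZ_i}>H)\le\frac18$, then $\Prob(\norm{Z_1}>5H)\le1/k$.
\end{lemma}

\begin{proof}
Let $Z_i'$ be independent copies and $q=\Prob(\norm{Z_1-Z_1'}>2H)$. L\'evy's inequality \cite[Proposition~2.3]{lt} states that $\Prob(\max_i\norm{U_i}>s)\le2\Prob(\norm{\sum_iU_i}>s)$ for independent symmetric $U_i$. With $U_i=Z_i-Z_i'$ and $s=2H$, it gives $(1-q)^k\ge\frac12$, so $q\le1/k$. By Fubini's theorem some vector $a$ has $\Prob(\norm{Z_1-a}>2H)\le q$. With probability at least $\frac12$, all $Z_i$ then lie within $2H$ of $a$. This event meets $\{\norm{\sum_iZ_i}\le H\}$, so $k\norm a\le H+2kH$. Thus $\norm a\le3H$, and the claim follows.
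\end{proof}

\begin{lemma}\label{le:steps}
$\E\sum_{t_*\le t<t_\delta}N_t\lesssim\ell$.
\end{lemma}

\begin{proof}
All phases in this proof lie in $[t_*,t_\delta)$. There are $O(\ell)$ of them, so we may discard $O(1)$ expected steps in each. Discard the steps with $s\le2$. Discard also those with $r_s>\bar G$, whose expected number is $O(1)$ because $\E r_0\le4\bar G$ by~\eqref{eq:batch} and~\eqref{eq:r0}. The remaining steps have $\delta/4<r_s\le\bar G$.

The \emph{grade} of step $s$ in phase $t$ is the integer power $H$ of $16$ with $H/16<\tau_tr_s\le H$. A phase has at most one step of each grade, and its index is determined by $r_0$. By~\eqref{eq:td}, the grades of the remaining steps lie in a deterministic set of size $O(\ell)$.

Call $(t,H)$ \emph{quiet} if some point $z$ satisfies $\Prob(\tau_t\norm{\nabla f_S(z)}>H)\le\frac18$ for a batch of size $\tau_t$. This is a deterministic property. If $(t,H)$ is not quiet, the exit test preceding a step of grade $H$ ends phase $t$ with conditional probability more than $\frac18$, wherever the iterate is. Each phase thus has $O(1)$ expected steps of non-quiet grades, and we discard them too.

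Fix a grade $H$ that is quiet for some phase. Let $t_H$ be the last such phase, and let $z$ be a point that witnesses this. It suffices to show that phases $t\le t_H$ contain $O(1)$ expected steps of grade $H$ with $s\ge3$. Put
\[
d(y)=\norm{\nabla f(y)-\nabla f(z)},\qquad u_t=5H/\tau_t,\qquad\pi_t=\eta_t+2^{t-t_H}.
\]
A batch of size $\tau_{t_H}$ consists of $2^{t_H-t}$ independent batches of size $\tau_t$. By Lemma~\ref{le:tail}, such a smaller batch has $\norm{\nabla f_S(z)}\le u_t$ except with probability $2^{t-t_H}$. Together with~\eqref{eq:diff}, this shows that for any $y$ chosen before the batch,
\begin{equation}\label{eq:star}
\norm{\nabla f_S(y)-\nabla f(y)+\nabla f(z)}\le d(y)/64+u_t
\end{equation}
except with probability $O(\pi_t)$.

Call step $s$ \emph{regular} if \eqref{eq:star} holds for its estimate $g_s$ at $y_s$, if $\omega_s\le\frac1{64}$, and if $\norm{\nabla f(x^{t+1})-\nabla f(y_{s+1})}\le2r_{s+1}$. A regular step has $d(y_s)\le\frac{64}{63}(r_s+u_t)$ and $d(y_{s+1})\le d(y_s)/64+u_t+r_s/32$. Consequently
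\begin{equation}\label{eq:reg}
d(x^{t+1})\le\tfrac{64}{63}u_t+\big(\tfrac1{63}+\tfrac1{32}+\tfrac18\big)r_s\le2u_t+r_s/5 .
\end{equation}
Let $Q_t$ be the event that phase $t$ takes a step of grade $H$ with $s\ge3$. Let $F_t$ be the event that such a step is taken and is irregular, or step $0$ is irregular, or \eqref{eq:star} fails for the opening batch $S$ at $x^0$ or $x^t$. Since $y_0\in\{x^0,x^t\}$, \eqref{eq:star} and Lemmas~\ref{le:step} and~\ref{le:drift} give $\Prob(F_t)\lesssim\pi_t$. Finally let $\Lambda_t=\{d(x^t)\le10u_t\}$, and note that $10u_{t+1}=5u_t$. Outside $F_t$ we have two implications.
\begin{itemize}
\item If $Q_t$ occurs, its step has $r_s\le u_t$. So \eqref{eq:reg} gives $\Lambda_{t+1}$.
\item If $\Lambda_t$ occurs, then $r_0\le12u_t$ by~\eqref{eq:r0} and~\eqref{eq:star}. So \eqref{eq:reg} with $s=0$ gives $\Lambda_{t+1}$. Also $\tau_tr_s\le60H/16^s\le H/16$ for $s\ge3$, so $Q_t$ does not occur.
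\end{itemize}
Hence $\one_{Q_t}\le\one_{\Lambda_{t+1}}-\one_{\Lambda_t}+2\cdot\one_{F_t}$ on every outcome. Summing over $t\le t_H$ gives $\sum_t\Prob(Q_t)\le1+O(\sum_t\pi_t)=O(1)$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}

The decision to take a step precedes the randomness inside it, and every phase takes at least one step. So we may charge each step the expected costs in Lemma~\ref{le:step}. Up to a constant, this also pays for the batches drawn by Algorithm~\ref{alg:main} itself.

\paragraph{Phases $t<t_*$.}
By~\eqref{eq:batch} and~\eqref{eq:r0}, $\E r_0\le2(1+\eta_t)\bar G$. Since $\eta_t\le2^{(t_*-t)/2}$, we get $\E N_t\lesssim\ell+t_*-t$. Also $\tau_{t_*}\lesssim\kappa$ and $2^{t_*}\lesssim L/\mu$. The expected numbers of iterations and of gradients in these phases are therefore of order at most
\[
\sum_{t<t_*}2^{t/2}(\ell+t_*-t)\lesssim K^*\qquad\text{and}\qquad\sum_{t<t_*}c(\tau_t)(\ell+t_*-t)\lesssim c(\kappa)\,\ell .
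\]

\paragraph{Phases $t\ge t_*$.}
We have $\sum_{t\ge t_\delta}(\eta_t+\nu_t^2/\delta^2)\le6C_*^{-1/2}$. So for large $C_*$, the bounds of Lemma~\ref{le:acc} on $\Prob_t(e_{t+1}>\delta)$ sum to at most $0.01$ over $t\ge t_\delta$. This proves the probability claim in~(ii).

Fix a deterministic $\bar t\ge t_\delta$, and let $\hat t$ be the first $t\ge\bar t$ with $e_{t+1}\le\delta$. The event $\{\hat t\ge t\}$ is determined before phase $t$, and its probability $p_t$ is at most $\min\{1,100^{\bar t-t}\}$. Put $\zeta_t=\E[Y_t\one_{\hat t\ge t}]\le\ell$. Lemma~\ref{le:pot} gives
\[
\zeta_{t+1}\le\zeta_t/8+O(p_t+J_t+\eta_t^4\ell).
\]
Let $t'\ge t_*$, and let $k_t>0$ be weights with $k_{t+1}\le2k_t$. Multiply the recursion by $k_{t+1}$, sum over $t\ge t'$, and use $\eta_t^4\le4^{t'-t}$. This yields
\begin{equation}\label{eq:sum}
\E\sum_{t=t'}^{\hat t}k_tN_t\lesssim\sum_{t\ge t'}k_t(p_t+\zeta_t+J_t)\lesssim k_{t'}\ell+\sum_{t\ge t'}k_t(p_t+J_t).
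\end{equation}

To count gradients, take $t'=t_*$ and $k_t=c(\tau_t)$. Then $\sum_tk_tp_t\lesssim c(\tau_{\bar t})$. With $\chi=\sigma/\delta^2$, we also have
\[
\sum_tk_tJ_t\le\sum_{\tau_t<\min\{n,\chi\}}\tau_t\log(\chi/\tau_t)\lesssim\min\{n,\chi\}\big(1+\log_+(\chi/n)\big)\lesssim V .
\]
To count iterations, take $t'=t_\delta$ and $k_t=1$. Since $J_t=0$ for $t\ge t_\delta$, \eqref{eq:sum} gives $O(\ell+\bar t-t_\delta)$ expected steps from phase $t_\delta$ on. Lemma~\ref{le:steps} covers the phases in $[t_*,t_\delta)$. Altogether, phases $0,\dots,\hat t$ take in expectation
\[
O\big(\sqrt{L/\mu}\,(\ell+\bar t-t_\delta)\big)\text{ iterations}\qquad\text{and}\qquad O\big(W^*+c(\tau_{\bar t})\big)\text{ gradients.}
\]

Taking $\bar t=t_\delta$ and using~\eqref{eq:td} proves (i) and (ii). For (iii), let $\bar t$ be the first $t\ge t_\delta$ with $\tau_t\ge n$. Then $\bar t-t_\delta\lesssim\log(2+n/\kappa)$ and $c(\tau_{\bar t})\lesssim c(\tau_{t_\delta})+n$. Phase $\hat t+1$ opens with exact gradients and $r_0\le e_{\hat t+1}\le\delta$, so the algorithm has returned by then. Any returned point has passed a test with the exact gradient. \qed

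\section{Proofs of Corollaries~\ref{co:tau} and~\ref{co:ms}}

\begin{proof}[Proof of Corollary~\ref{co:tau}]
If $\mathcal D$ is the $\tau$-sampling, one draw costs $\tau$ individual gradients in expectation, and an exact gradient costs $n/\tau$ draws. By Theorem~\ref{th:main}(i) and~\eqref{eq:both}, the run costs
\[
O\big(\tau\cL(\tau)\ell/\mu+\tau\sigma(\tau)/(\mu^2\epsilon)\big)=O\big(T(\tau)\,\ell/\ell_0\big).
\]
Taking $\tau\in\{1,m\}$ and applying Lemma~\ref{le:ends} proves the second claim. With one part, $m=n$ and $T(n)=2nL\ell_0/\mu$. Each convex $f_i$ is $nL$-smooth, so we may take its smoothness constant to be at most $nL$, and then $\cL(1)\le2nL$. By the second bound in~\eqref{eq:both}, the run with $\tau=1$ also costs $O(nL\ell/\mu)=O(T(n)\,\ell/\ell_0)$. Lemma~\ref{le:ends} now gives the first claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:ms}]
All indices satisfy $t'\ge t_*$. By Lemma~\ref{le:step} and~\eqref{eq:batch}, for large $C_*$ each update obeys
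\[
|\nabla f(x^+)|_2\le\tfrac14|\nabla f(x)|_2+2\sqrt{\sigma/\tau_{t'}} .
\]
The update $i$ places before the last has $\tau_{t'}\ge2^{-i}N$. Unrolling gives
$|\nabla f(x)|_2\le4^{-k}G_0+2\sqrt{\sigma/N}\sum_{i\ge0}4^{-i}2^{i/2}$.
There are $O(k)$ updates, and their batch sizes sum to $O(N)$ because $\tau_t\le2N/k$. Lemma~\ref{le:step} gives the costs.
\end{proof}

\end{document}
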